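# WIDE NEURAL ODEs BEYOND LIPSCHITZ ACTIVATIONS: AN ANALYTIC COUNTEREXAMPLE AND A SHARP THRESHOLD FOR DEPTH CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a Lipschitz activation, a weight-tied ResNet with Gaussian weights converges to its Neural ODE uniformly in the width. This uniformity underlies the Gaussian process (NNGP) description of wide Neural ODEs. We construct bounded real-analytic activations, uniformly as close to tanh as desired, for which it fails, although the ResNets converge at every fixed width. At infinite width, any two large distinct depths give outputs a fixed distance apart. No explicit solver of width-independent cost approximates the whole trajectory, and the infinite-depth limit of the NNGP kernels contains white noise. For the network that integrates forward and then backward in time, the depth and width limits of the kernel do not commute.

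We then locate the threshold, with the width sent to infinity first. For a continuous periodic activation, the outputs converge in depth if and only if an explicit Osgood-type integral diverges. They converge for every bounded ½-Hölder activation, and can fail to converge once that modulus is enlarged by any positive power of a logarithm.

## 1 INTRODUCTION

Randomly initialized networks of fixed depth become Gaussian processes as their width grows. The paper *Infinitely Deep Residual Networks: Unveiling Wide Neural ODEs as Gaussian Processes*, cited below as [S], carries this correspondence over to the Neural ODE

$$f(x)=v^\top\phi(h(x,T)),\qquad \partial_t h(x,t)=W\phi(h(x,t)),\qquad h(x,0)=Ux. \tag{1}$$

For Lipschitz $\phi$, the Euler discretization of (1) converges in depth uniformly in the width, so the two limits can be exchanged. Remark 4.9 of [S] proposes that the conclusions extend to any non-polynomial activation of at most exponential growth.

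We ask how much of the Lipschitz hypothesis can be removed. Bounded smooth activations are a natural test. They meet the growth condition, and at each width the flow exists globally and Euler's method converges to it. We show that the uniformity nevertheless breaks down in this class. Our contributions are the following.

- We give bounded analytic activations for which all large depths stay a fixed distance apart at infinite width. The approximation in Proposition 4.1 of [S] then has no width-uniform analogue at any rate. No other explicit solver of width-independent cost recovers the whole trajectory either.
- For these activations the width-first kernel exists away from antipodal pairs and jumps on the diagonal. If the forward pass is followed by the reverse-time pass, the two orders of limits give different kernels.
- For continuous periodic activations, we give a necessary and sufficient condition for depth convergence at infinite width.
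- Among bounded activations, we show that the critical Hölder exponent for this convergence is ½, and that the endpoint is included.

## 2 RELATED WORKS

**Depth and width limits.** The Lipschitz theory for (1) is developed in [S] and by Gao, Sun, Liu and Gao (2025), who obtain a width-uniform $O(1/L)$ rate and treat the tangent kernel. For independent layers, the limits commute under $1/\sqrt L$ scaling (Hayou & Yang, 2023) and need not commute without residual scaling (Li, Nica & Roy, 2021). Our failure occurs at the ODE scaling $1/L$, where each finite-width network has a classical depth limit. Reverse-time reconstruction is part of the adjoint method of Chen et al. (2018). Gholami et al. (2019) observed that it can be unstable, and Sander et al. (2022) bounded its error under Lipschitz assumptions.

**Chaos in random networks.** The Gaussian dynamics that we analyze go back to Sompolinsky, Crisanti and Sommers (1988). The closest precedent for a discontinuous kernel is in Keup et al. (2021) and Bauer et al. (2026). Their mean-field calculations give an infinite Lyapunov exponent and a jump in the kernel for *binary* neurons with asynchronous updates, which they contrast with continuous rate networks. We prove that a jump can occur for a deterministic analytic rate network.

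**Spontaneous stochasticity.** Finite-time separation of arbitrarily close trajectories is known in turbulent transport (Bernard, Gawędzki & Kupiainen, 1998). Colombo, Hess-Childs and Rowan (2026) prove a Hölder threshold of ½ for random velocity fields in fixed dimension. Their fields are sums of independent finite-range scales, and their counterexample activates one scale at a time. We share their heuristic of summing doubling times over scales. In (1), however, the activation is deterministic and all scales act together through one matrix, so the proofs are different.

## 3 PRELIMINARY AND OVERVIEW OF RESULTS

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$, with $d\ge2$. The horizon $T>0$ is arbitrary. The weights are independent, with

$$U_{ij}\sim\mathcal N(0,1),\qquad W_{ij},\,v_i\sim\mathcal N(0,1/n).$$

Write $|h|_n=\|h\|_2/\sqrt n$. **Throughout, $\phi$ is bounded, continuous and nonconstant.**

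With $\beta=T/L$, the depth-$L$ ResNet is

$$h^0=Ux,\qquad h^{\ell+1}=h^\ell+\beta W\phi(h^\ell),\qquad f^L(x)=v^\top\phi(h^L).$$

The *round-trip network* appends $L$ layers that integrate back in time:

$$\tilde h^0=h^L,\qquad \tilde h^{\ell+1}=\tilde h^\ell-\beta W\phi(\tilde h^\ell),\qquad \tilde f^L(x)=v^\top\phi(\tilde h^L).$$

As $n\to\infty$, both converge to centered Gaussian processes. We denote their kernels by $\Sigma^L$ and $\tilde\Sigma^L$.

If $\phi$ is also locally Lipschitz, then at fixed width all iterates stay in a ball on which the vector field is Lipschitz. Hence $f^L(x)\to f(x)$ and $\tilde f^L(x)\to v^\top\phi(Ux)$, pointwise in the weights and in mean square.

A *program* is a finite list of vectors in $\mathbb R^n$, specified independently of $n$. Each vector is an embedding $Ux$, a linear combination of earlier vectors, or $W\psi(\text{earlier vectors})$. Here $\psi$ is continuous, polynomially bounded and applied coordinatewise. A *solver* $A(x)$ is the last vector of a program with the single input $x$. Explicit Runge–Kutta and multistep methods with prescribed steps are solvers.

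**Theorem 3.1** (Informal version of Theorem 4.2). *For some bounded analytic activations, convergence in depth holds at every width but is not uniform in the width. The two limits of the round-trip kernel do not commute.*

**Theorem 3.2** (Informal version of Theorems 4.4 and 4.5). *At infinite width, a bounded activation with half a Hölder derivative gives convergence in depth, and half a derivative cannot be lowered.*

The mechanism is as follows. Along a trajectory, a Fourier mode of frequency $m$ decorrelates in time $1/m$, so its time integral has variance of order $1/m$. The shared matrix turns this integral into a Gaussian displacement. A displacement of size $\epsilon$ thereby creates a larger one. If the times needed to climb through successive scales are summable, an arbitrarily small discrepancy becomes macroscopic before time $T$.

## 4 MAIN RESULTS

### 4.1 THE WIDTH-FIRST KERNEL

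The covariances converge without any further regularity. The proof is in Appendix C.

**Proposition 4.1.** *The limit $\Sigma^*(x,x')=\lim_{L\to\infty}\Sigma^L(x,x')$ exists for all $x,x'\in\mathbb S$ with $x'\ne-x$.*

**Definition 4.1.** The kernel $\Sigma^*$ *contains white noise* if there are $\nu>0$ and a continuous positive semidefinite kernel $\Sigma_c$ such that

$$\Sigma^*(x,x')=\Sigma_c(x,x')+\nu\,\mathbf 1_{\{x=x'\}}\qquad(x'\neq -x).$$

In that case, every kernel matrix on distinct inputs without antipodal pairs has smallest eigenvalue at least $\nu$, however many inputs there are and however close they lie.

### 4.2 AN ANALYTIC COUNTEREXAMPLE

Put $\lambda_k=e^{k^5}$. We consider activations such that, for some constants $a\ne0$ and $a_0$,

$$\sup_{|y-k^2|\le k/4}\big|\phi(y)-a_0-a\cos(\lambda_k y)\big|\longrightarrow0\qquad(k\to\infty). \tag{A}$$

Section 5 gives analytic examples arbitrarily close to tanh. The next theorem is proved in Appendix E.

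**Theorem 4.2.** *Let $\phi$ be bounded, locally Lipschitz and satisfy (A). For every $T>0$ there are $c>0$ and $L_0$ such that the following hold for every $x\in\mathbb S$.*

*(i) Whenever $L<M$ and $M\ge L_0$,*
$$\lim_{n\to\infty}\mathbb E|f^L(x)-f^M(x)|^2\ge c.$$
*Consequently $\limsup_n\mathbb E|f^L(x)-f(x)|^2\ge c/4$ for all $L\ge L_0$, with at most one exception.*

*(ii) There is $t\in(0,T]$ such that every solver $A$ satisfies*
$$\limsup_{n\to\infty}\mathbb E|A(x)-h(x,t)|_n\ge c.$$

*(iii) The kernel $\Sigma^*$ contains white noise.*

*(iv) Taking depth first and then width, the round-trip network converges to a Gaussian process with a continuous kernel. In the other order, for every $x'\ne\pm x$,*
$$\liminf_{L\to\infty}\big(\tilde\Sigma^L(x,x)-\tilde\Sigma^L(x,x')\big)\ge c,\qquad \liminf_{L\to\infty}\,\liminf_{n\to\infty}\mathbb E|\tilde h^L(x)-Ux|_n\ge c.$$
*Thus no subsequence of $\tilde\Sigma^L$ converges pointwise to the depth-first kernel.*

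Part (i) includes $M=L+1$. Changing the number of Euler steps by one changes the infinitely wide network by a fixed amount, at every large depth.

**Remark 4.3.** Parts (i)–(iii) concern the autonomous model (1). Part (iv) uses the time-dependent weights $W$ and then $-W$. For Lipschitz $\phi$, the width-uniform Euler bound applies to both legs, and the round-trip limits do commute.

We do not identify the depth-first kernel of the one-way network under (A). Part (iii) gives an alternative for analytic $\phi$: either the conclusion of Theorem 4.5 of [S] fails, or the analytic functions $f$ converge in finite-dimensional distributions to a process containing white noise.

### 4.3 THE THRESHOLD

**Definition 4.2.** An activation is *depth-stable* on $[0,T]$ if

$$\lim_{L,M\to\infty}\ \lim_{n\to\infty}\mathbb E|f^L(x)-f^M(x)|^2=0.$$

This does not depend on $x\in\mathbb S$. It is necessary for mean-square convergence in depth uniformly in the width, and it makes sense even if (1) has several solutions.

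For a $2\pi$-periodic activation with Fourier coefficients $c_m$, define

$$\Lambda(\epsilon)=\sum_{m\in\mathbb Z}\frac{|m|\,|c_m|^2}{1+m^2\epsilon^2}.$$

The following two results are proved in Appendix F.

**Theorem 4.4.** *Let $\phi$ be continuous, nonconstant and $2\pi$-periodic, and let $T>0$. Then $\phi$ is depth-stable if and only if*

$$\int_0^1\frac{d\epsilon}{\epsilon\,\Lambda(\epsilon)}=\infty. \tag{2}$$

*If (2) holds, $\Sigma^L$ converges uniformly to a continuous kernel. If (2) fails, $\Sigma^*$ contains white noise.*

**Theorem 4.5.** *Every bounded ½-Hölder activation is depth-stable for every $T$, and its kernels $\Sigma^L$ converge uniformly to a continuous kernel. For each $\kappa>0$, there is a bounded activation with modulus of continuity $O(\sqrt r\,\log^\kappa(1/r))$ as $r\to0$ that is not depth-stable for any $T>0$.*

## 5 EXAMPLES

*Analytic activations near tanh.* Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[-\frac14,\frac14]$ and zero outside $(-\frac12,\frac12)$. The terms of

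$$\phi_0(y)=\sum_{k\ge1}\chi\Big(\frac{y-k^2}{k}\Big)\cos(\lambda_k y)$$

have disjoint supports. Carleman's theorem gives a real-analytic $\phi_1$ with $|\phi_1(y)-\phi_0(y)|\le e^{-|y|}$. For any $\eta>0$, the activation $\phi=\tanh+\frac\eta2\phi_1$ is analytic, lies within $\eta$ of tanh, and satisfies (A) with $a_0=1$ and $a=\eta/2$. Its oscillations are far in the Gaussian tail, and we make no claim about moderate widths.

*The endpoint.* For $\kappa\ge0$, let

$$\phi(y)=\sum_{j\ge1}j^\kappa2^{-j/2}\cos(2^jy). \tag{3}$$

Its modulus of continuity is at most $\sum_j j^\kappa2^{-j/2}\min(2^jr,2)=O(\sqrt r\log^\kappa(1/r))$. Moreover,

$$\Lambda(2^{-J})\asymp\sum_{j\le J}j^{2\kappa}+\sum_{j>J}j^{2\kappa}4^{J-j}\asymp J^{1+2\kappa}.$$

Hence (2) holds exactly when $\kappa=0$.

## 6 CONCLUSION

Boundedness and analyticity do not suffice for the width-uniform depth convergence on which the NNGP theory of Neural ODEs rests. With the width taken first, the Lipschitz condition can be relaxed to Hölder exponent ½ for bounded activations, and no further. Our positive results concern this order of limits. We leave open whether solutions of the finite-width ODE have the same limit for every bounded ½-Hölder activation.

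## A USEFUL MATHEMATICAL RESULTS

**Theorem A.1** (Yang, 2019, Theorem 5.4). *Assign centered jointly Gaussian variables $u^j$ to the vectors $g^j$ of a program as follows.*

- *The variables for $Ux$ and $Ux'$ have covariance $\langle x,x'\rangle$.*
- *Linear combinations are preserved.*
- *The variables for $W\psi_1(g)$ and $W\psi_2(g)$ have covariance $\mathbb E\psi_1(u)\psi_2(u)$ and are independent of the input variables.*

*Then $n^{-1}\sum_i\Phi(g_i^1,\dots,g_i^J)\to\mathbb E\Phi(u^1,\dots,u^J)$ in probability, for every continuous polynomially bounded $\Phi$.*

We also use these classical facts.

- **Operator norm.** $\mathbb P(\|W\|_{op}\le3)\to1$.
- **Anderson.** Among sup-norm balls of a given radius, the centered ball has the largest probability under a centered Gaussian measure on $C[0,T]$.
- **Hermite polynomials.** The orthonormal Hermite polynomials satisfy $\mathbb E H_q(X)H_{q'}(X')=\delta_{qq'}(\mathbb EXX')^q$ for jointly Gaussian standard $X,X'$.
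- **Schoenberg.** If $\kappa$ is continuous and $\kappa(\langle x,x'\rangle)$ is positive semidefinite on spheres of every dimension, then $\kappa(\varrho)=\sum_q b_q\varrho^q$ with $b_q\ge0$.
- **Carleman.** Given continuous real functions $\phi_0$ and $\varepsilon>0$ on $\mathbb R$, some entire function, real on $\mathbb R$, is within $\varepsilon(y)$ of $\phi_0(y)$ for all real $y$.
- **Bihari–Osgood.** Let $\Omega$ be continuous, nondecreasing and positive on $(0,\infty)$, with $\int_0^1 ds/\Omega(s)=\infty$. If a continuous $\Delta\ge0$ satisfies $\Delta(t)\le\eta+\int_0^t\Omega(\Delta(s))\,ds$, then $\Delta(T)$ has an upper bound that tends to zero with $\eta$.

Below, positive constants $c,C$ depend only on $\phi$ and $T$ unless stated otherwise.

## B THE INFINITE-WIDTH DYNAMICS

We represent $W$ by an operator, in the spirit of Yang and Littwin (2023). Let $H$ be a separable, infinite-dimensional, closed space of centered jointly Gaussian variables. Write $\|\cdot\|$ for the norm of $L^2=L^2(\sigma(H))$. Split $H=Z\oplus Y$ orthogonally with $\dim Z=d$, and fix linear isometries

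$$z:\mathbb R^d\to Z,\qquad \mathcal W:L^2\to Y.$$

The second exists because $L^2$ is separable. Substituting $z(x)$ for $Ux$ and $\mathcal W$ for $W$ in a program gives exactly the covariances in Theorem A.1. The resulting variables depend continuously on the inputs. Their joint law depends only on the inner products of the inputs.

Let $\beta=T/L$ or $\beta=0$. Put $[s]=\beta\lfloor s/\beta\rfloor$ in the first case and $[s]=s$ in the second. A *grid point* is a time with $[s]=s$. An *orbit* of mesh $\beta$ is a continuous path in $H$ satisfying

$$u_t=u_0\pm\int_0^t\mathcal W\phi(u_{[s]})\,ds\quad(t\le T),\qquad u_0\in z(x)+Y,\quad\|u_0\|\le1+T\|\phi\|_\infty.$$

It is *forward* if $u_0=z(x)$ and the sign is plus. Write $u^L(x)$ for the forward orbit of mesh $T/L$. Theorem A.1 and bounded convergence give

$$\lim_n\mathbb E|f^L(x)-f^M(x')|^2=\|\phi(u^L_T(x))-\phi(u^M_T(x'))\|^2,\qquad \Sigma^L(x,x')=\mathbb E\,\phi(u^L_T(x))\phi(u^L_T(x')). \tag{4}$$

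The same formulas hold for the round trip, using the *backward* orbit that starts at $u_T^L(x)$ and has the minus sign.

Fix a large constant $C_0$. Let $\omega(r)$ be the supremum of $\|\phi(X)-\phi(X')\|$ over random variables on any probability space with $\|X\|\le C_0$ and $\|X-X'\|\le r$. Chebyshev's inequality and uniform continuity on compact sets give $\omega(r)\to0$ as $r\to0$. This modulus also applies to the norms $|\cdot|_n$.

**Lemma B.1.** *Uniformly over orbits, $s,t\in[0,T]$ and $\alpha,\gamma\in\mathbb R$,*

$$\|\alpha u_s+\gamma(u_t-u_s)\|^2\asymp\alpha^2+\gamma^2(t-s)^2.$$

*In particular, $\|u_t-u_s\|\asymp|t-s|$ and $\operatorname{dist}(u_t,\mathbb Ru_s)\ge c|t-s|$.*

*Proof.* The upper bound is immediate. The centered Gaussian process $y_t=u_t-z(x)$ is independent of $z(x)$. It has a version with absolutely continuous paths and $\mathbb E(y_0^2+\int_0^T\dot y_t^2\,dt)\le C$. With probability at least ½, it therefore lies in a fixed compact subset of $C[0,T]$. Cover that set by finitely many balls of radius $\eta$. Anderson's inequality gives $\mathbb P(\sup_t|y_t|\le\eta)\ge c(\eta)>0$.

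Choose $y_*$ and $\eta$ so that $\phi$ has one sign and $|\phi|\ge c$ on $[y_*-2\eta,y_*+2\eta]$. On the event $|z(x)-y_*|\le\eta$, $\sup_t|y_t|\le\eta$, we have $|\int_s^t\phi(u_{[r]})\,dr|\ge c|t-s|$. Since $\mathcal W$ is an isometry, $\|u_t-u_s\|\ge c|t-s|$.

The norm in the statement is thus at least $c|\gamma||t-s|-C|\alpha|$. Projection onto $Z$ shows that it is also at least $|\alpha|$. Combining the two bounds proves the lemma. ∎

**Lemma B.2.** *Let $X$ be a point of an orbit and $G\subset H$ a closed subspace with $\operatorname{dist}(X,G)\ge\delta$. Then $\|\phi(X)-\phi(X')\|^2\ge c\delta^2$ for every $X'\in G$.*

*Proof.* Write $\phi(X)=\sum_q\alpha_qH_q(X/\|X\|)$ and $\varrho^2=1-\operatorname{dist}(X,G)^2/\|X\|^2$. The squared distance from $\phi(X)$ to its conditional expectation given $G$ is

$$\sum_q\alpha_q^2(1-\varrho^{2q})\ge(1-\varrho^2)\operatorname{Var}\phi(X).$$

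The variance is bounded below because $1\le\|X\|\le C$ and $\phi$ is continuous and nonconstant. ∎

## C PROOF OF PROPOSITION 4.1

Here constants may also depend on $x,x'$. We use the following estimate. Let $K,K'$ be covariance matrices of dimension at most two, with eigenvalues in a fixed compact subset of $(0,\infty)$. Differentiating the Gaussian density along the segment between them and applying Cauchy–Schwarz gives

$$|\mathbb E_K\Phi-\mathbb E_{K'}\Phi|\le C|K-K'|\sup_{K''\in[K,K']}(\mathbb E_{K''}\Phi^2)^{1/2}. \tag{5}$$

For $p,p'\in\{x,x'\}$, put $Q_L(s,r)=\mathbb E\phi(u_s^L(p))\phi(u_r^L(p'))$. Let $\eta(t)$ be the supremum of $|Q_L-Q_M|$ over $p,p'$ and $s,r\le t$. Put $\theta=\omega(C/\min(L,M))$. We have

$$\langle u^L_s(p),u^L_r(p')\rangle=\langle p,p'\rangle+\int_0^s\!\!\int_0^rQ_L([s'],[r'])\,dr'ds'. \tag{6}$$

Removing the brackets changes the integrand by at most $C\theta$. For $s,r\le t$, the covariances (6) at the two depths therefore differ by at most $C(\int_0^t\eta+\theta)$.

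Fix $\tau>0$. If $p\ne p'$, the pair $(u_s(p),u_r(p'))$ is uniformly nondegenerate by projection onto $Z$. If $p=p'$ and $|s-r|\ge\tau$, it is uniformly nondegenerate by Lemma B.1. In both cases (5) gives $|Q_L-Q_M|\le C_\tau(\int_0^t\eta+\theta)$. Its one-dimensional version gives the same bound for $\mathbb E\phi(u_s)^2$.

It remains to treat $p=p'$ and $0<r-s<\tau$. Put $V=(u_r-u_s)/(r-s)$ and $\Phi(y,y')=(\phi(y+(r-s)y')-\phi(y))^2$. Then

$$2Q(s,r)=\mathbb E\phi(u_s)^2+\mathbb E\phi(u_r)^2-\mathbb E\Phi(u_s,V).$$

By Lemma B.1, the covariance of $(u_s,V)$ has eigenvalues in $[c,C]$, independently of $\tau$. By (6), it differs between the two depths by at most $C(\eta(t)+\theta)$. Along the segment in (5), $(\mathbb E\Phi^2)^{1/2}\le C\omega(C\tau)$. Choosing $\tau$ small gives

$$\eta(t)\le\tfrac12\eta(t)+C_\tau\Big(\int_0^t\eta+\theta\Big).$$

Grönwall's inequality yields $\eta(T)\le C\theta$. Hence $\Sigma^L(x,x')$ is Cauchy. ∎

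## D AMPLIFICATION OF SMALL DISCREPANCIES

Let $u$ be an orbit with input $x$. A closed subspace $G\subset H$ and a variable $\xi\in G\cap Z$ are *admissible* for $u$ if

$$G\subset Z+\mathcal WL^2(\sigma(G)),\qquad u_0\in Z+G,\qquad \tfrac12\le\|\xi\|^2\le1,\qquad z(x)-\xi\perp\xi.$$

The process $u-\xi$ is then independent of $\xi$. The first condition holds for the closed span of any collection of forward orbits and their backward continuations, with or without $Z$ adjoined.

We say that $u$ is *$(\epsilon,t)$-separated* from $G$ if there is $\zeta\in H$ with $\zeta\perp G$ and $\|\zeta\|\le1$ such that $g(s)=\langle\zeta,u_s\rangle$ satisfies

$$|g|\le2\epsilon\ \text{ on }[0,T],\qquad g\ge\epsilon\ \text{ on }[t,T].$$

This implies $\operatorname{dist}(u_T,G)\ge\epsilon$. Rescaling $\zeta$ allows us to decrease $\epsilon$.

**Proposition D.1.** *Suppose $\phi$ satisfies (A), or is $2\pi$-periodic and violates (2). There is $\delta=\delta(\phi,T)>0$ with the following property. If $(G,\xi)$ is admissible and $u$ is $(\epsilon,t)$-separated from $G$, where $0<\epsilon\le1$, $t$ is a grid point and*

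$$t+\beta\log_2(2/\epsilon)\le T/2,$$

*then $\operatorname{dist}(u_T,G)\ge\delta$.*

### D.1 ONE STEP

Let $\zeta$ witness $(\epsilon,t)$-separation, and let $I=[t,t']\subset[0,T]$ have grid endpoints. Take $w(\xi)\in L^2$ and a bounded $C^1$ function $\psi$ with bounded derivative. Define

$$F=w(\xi)\int_I\psi(u_{[r]})\,dr,\qquad F_1=w(\xi)\int_Ig([r])\psi'(u_{[r]})\,dr,\qquad b(s)=\mathbb E[F\phi'(u_{[s]})].$$

We interpret $b$ as the limit along mollifications of $\phi$. In both applications, the formulas below show that this limit exists.

**Lemma D.2.** *Suppose $b=b_1+b_2$, where $b_1\ge0$ is supported in $I$, $B=\int_Ib_1>0$ and $\int_0^T|b_2|\le B/8$. Then $u$ is $(\epsilon',t')$-separated from $G$, with*

$$\epsilon'=\frac{3\epsilon B}{4(\|F\|^2+\|F_1\|^2)^{1/2}}.$$

*Proof.* Consider $\Psi=\zeta F-F_1$, the Gaussian divergence of $F$ in the direction $\zeta$. Write $\zeta=\|\zeta\|N$ with $N$ standard normal, and condition on the orthogonal complement of $\zeta$ in $H$. This complement contains $G$ and $\xi$, and $F_1=\|\zeta\|\partial_NF$. Integration by parts in $N$ gives

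$$\mathbb E[\Psi\mid G]=0,\qquad\|\Psi\|^2=\|\zeta\|^2\|F\|^2+\|F_1\|^2,\qquad\mathbb E[\Psi\phi(u_{[s]})]=g([s])b(s).$$

The last identity is first applied to mollifications and then passes to the limit. Since $b_2$ is small, it also shows that $\Psi\neq0$.

Put $\zeta'=\pm\mathcal W\Psi/\|\Psi\|$, with the sign of the orbit. It is orthogonal to $Z$ and to $\mathcal WL^2(\sigma(G))$, hence to $G$ and $u_0$. By isometry,

$$\langle\zeta',u_s\rangle=\|\Psi\|^{-1}\int_0^sg([r])b(r)\,dr.$$

Let $B'=\int_Ig([r])b_1(r)\,dr\ge\epsilon B$. The term $b_2$ contributes at most $\epsilon B/4\le B'/4$ in absolute value. The displayed integral therefore has absolute value at most $5B'/4$ for all $s$, and is at least $3B'/4$ for $s\ge t'$. This is separation at level $3B'/(4\|\Psi\|)\ge\epsilon'$. ∎

For real $m$ with $|m|\ge1$, put

$$K_m(s,r)=\mathbb E e^{im(u_{[s]}-u_{[r]})}=e^{-m^2\|u_{[s]}-u_{[r]}\|^2/2},\qquad\rho_m=\beta+1/|m|.$$

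By Lemma B.1, $K_m$ lies between two kernels of the form $e^{-cm^2([s]-[r])^2}$. Each such kernel has integral $\asymp\rho_m$ over $s\in\mathbb R$. Its integral over $I\times(\mathbb R\setminus I)$ is at most $C/m^2$. For $\beta>0$, these statements are the estimates

$$\beta\sum_{j\in\mathbb Z}e^{-cm^2\beta^2j^2}\asymp\rho_m,\qquad 2\beta^2\sum_{j\ge1}je^{-cm^2\beta^2j^2}\le C/m^2.$$

For $\beta=0$ they are the corresponding integrals. Consequently,

$$\int_I\!\int_IK_m\ge c|I|\rho_m-Cm^{-2},\qquad\int_I\!\int_{[0,T]\setminus I}K_m\le Cm^{-2}. \tag{7}$$

Let $\pi_\xi$ denote the density of $\xi$.

### D.2 PERIODIC ACTIVATIONS

Take $w=\mathbf 1_{[0,2\pi]}/(2\pi\,\pi_\xi)$, so that $0\le w\le C$. Under this weight, $\xi$ is uniform on $[0,2\pi]$ and still independent of $u-\xi$. Take

$$\psi=\big(\phi*\tfrac1{2\epsilon}e^{-|\cdot|/\epsilon}\big)'.$$

This function is $C^1$ and periodic. Its Fourier coefficients are $im\theta_mc_m$, where $\theta_m=(1+m^2\epsilon^2)^{-1}$. Parseval's identity in $\xi$ gives

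$$b(s)=\sum_{m\neq0}m^2\theta_m|c_m|^2\int_IK_m(s,r)\,dr\ \ge0.$$

Set $b_1=b\mathbf 1_I$. By (7),

$$B\ge c|I|\Lambda(\epsilon)-C,\qquad\int_0^T|b_2|\le C.$$

Using $w^2\le Cw$, $|g|\le2\epsilon$ and Parseval again,

$$\|F\|^2+\|F_1\|^2\le C\sum_{m\neq0}(m^2+4\epsilon^2m^4)\theta_m^2|c_m|^2\int_I\!\int_IK_m\le CB.$$

Thus, if $|I|\ge C_1/\Lambda(\epsilon)$ for a sufficiently large constant $C_1$, Lemma D.2 applies and gives $\epsilon'\ge c\epsilon\sqrt B\ge2\epsilon$.

Since $\Lambda$ is monotone and (2) fails, we can choose $j_0$ with $\sum_{j>j_0}C_1/\Lambda(2^{-j})\le T/2$. Round $\epsilon$ down to a power of 2, and double it repeatedly until it is at least $2^{-j_0}$. There are at most $\log_2(2/\epsilon)$ steps. Rounding each interval up to the grid costs at most $\beta$. All steps therefore finish by time $T$, and we can take $\delta=2^{-j_0}$.

### D.3 ACTIVATIONS SATISFYING (A)

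Let $k$ be large, $\lambda=\lambda_k$, $\epsilon=1/\lambda$ and $|I|\ge k^{-2}$. Take

$$w(\xi)=\frac{\pi_\xi(\xi-k^2)}{\pi_\xi(\xi)},\qquad\psi(y)=-a\sin\lambda y.$$

This weight shifts every $u_s$ by $k^2$, and $\mathbb Ew^2=e^{k^4/\|\xi\|^2}\le e^{2k^4}$. With $X=u_{[s]}$ and $X'=u_{[r]}$,

$$b(s)=\int_I\mathbb E[\phi'(k^2+X)\psi(k^2+X')]\,dr.$$

Write $\phi=a_0+a\cos(\lambda\,\cdot)+R$. Since $\|X+X'\|\ge2$, the cosine contributes

$$\tfrac12a^2\lambda\big(K_\lambda(s,r)+O(e^{-2\lambda^2})\big)$$

to the integrand. By (A), boundedness and the Gaussian tail bound, $\|R(k^2+X)\|\le r_k$ for a sequence $r_k\to0$, uniformly over orbits.

Decompose $X'=\gamma X+X^\perp$ orthogonally. Then $|\gamma|\le C$, and $\|X^\perp\|\ge c|[s]-[r]|$ by Lemma B.1. Integrating out $X^\perp$ and integrating by parts in $X$ gives

$$\mathbb E[R'(k^2+X)e^{i\lambda X'}]=e^{-\lambda^2\|X^\perp\|^2/2}\,\mathbb E\Big[R(k^2+X)\Big(\frac X{\|X\|^2}-i\lambda\gamma\Big)e^{i\lambda\gamma X}\Big].$$

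Its modulus is at most $C\lambda r_ke^{-c\lambda^2([s]-[r])^2}$.

Set $b_1(s)=\frac12a^2\lambda\mathbf 1_I(s)\int_IK_\lambda(s,r)\,dr$. The estimates of Section D.1 yield

$$B\ge c\lambda|I|\rho_\lambda\ge ck^{-2},\qquad\int_0^T|b_2|\le C\lambda\big(\lambda^{-2}+e^{-2\lambda^2}+r_k|I|\rho_\lambda\big)=o(B).$$

To bound $F$ and $F_1$, replace the sine and cosine by a complex exponential. The moduli of the resulting time integrals are independent of $\xi$. Since $\lambda|g|\le2$, we obtain

$$\|F\|^2+\|F_1\|^2\le Ce^{2k^4}\int_I\!\int_IK_\lambda\le Ce^{2k^4}B/\lambda.$$

For large $k$, Lemma D.2 now gives

$$\epsilon'\ge c\,\epsilon\,k^{-1}e^{k^5/2-k^4}\ge\epsilon\,e^{5k^4}\ge1/\lambda_{k-1}.$$

Choose a large $k_0$ with $\sum_{k>k_0}k^{-2}\le T/2$. Round the initial $\epsilon$ down to some $1/\lambda_k$, and iterate until the level is at least $1/\lambda_{k_0}$. Again there are at most $\log_2(2/\epsilon)$ steps. This proves Proposition D.1 with $\delta=1/\lambda_{k_0}$. ∎

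## E PROOF OF THEOREM 4.2

### E.1 NEARBY INPUTS: PART (iii)

This subsection applies under either hypothesis of Proposition D.1. Let $u,u'$ be forward orbits of the same mesh with inputs $x$ and $x'\ne\pm x$. Let $G$ be the closed span of $u'$, and put

$$\xi=\langle x,x'\rangle z(x'),\qquad\epsilon=\sqrt{1-\langle x,x'\rangle^2},\qquad\zeta=(z(x)-\xi)/\epsilon.$$

Then $\zeta\perp G$ and $\langle\zeta,u_s\rangle=\epsilon$ for all $s$. If $\epsilon^2>\frac12$, this already bounds $\operatorname{dist}(u_T,G)$ below. Otherwise $(G,\xi)$ is admissible, and Proposition D.1 applies for all sufficiently small $\beta$, including $\beta=0$. By Lemma B.2,

$$\|\phi(u_T)-\phi(u'_T)\|^2\ge c \tag{8}$$

for those meshes, with $c$ independent of $x,x'$.

The kernel $\Sigma^L$ is a continuous function of $\langle x,x'\rangle$, and this function does not depend on $d$. By Schoenberg's theorem it equals $\sum_qb_{q,L}\langle x,x'\rangle^q$, with $b_{q,L}\ge0$ and $\sum_qb_{q,L}\le\|\phi\|_\infty^2$. Along a subsequence, $b_{q,L}\to b_q$ for every $q$. For $x'\ne\pm x$, we conclude that

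$$\Sigma^*(x,x')=\Sigma_c(x,x'):=\sum_qb_q\langle x,x'\rangle^q.$$

Letting $x'\to x$ and using (4) and (8) gives $\nu=\Sigma^*(x,x)-\sum_qb_q\ge c/2$. ∎

### E.2 THE DISCREPANCY CREATED BY ONE LAYER

The next lemma is a quantitative form of the Hermite argument for strict positive definiteness (Daniely et al., 2016), applied across layers.

**Lemma E.1.** *Assume (A), and fix $c_0>0$. Let $X$ be a point of an orbit. Let $P$ be a set of at most $4M$ orbit points, each at distance at least $c_0M^{-2}$ from $\mathbb RX$. For all sufficiently large $M$,*

$$\operatorname{dist}\big(\phi(X),\operatorname{span}\{\phi(p):p\in P\}\big)\ge e^{-C\log^4M}.$$

*Proof.* Hats denote normalized vectors. Put $\varrho_p=\langle\hat X,\hat p\rangle$ and $j=M^5$, so that $\varrho_p^{2j}\le e^{-c c_0^2M}$. For $q\ge4M^6$, define

$$\Theta_q=\bigotimes_{p\in P}\big(\hat X^{\otimes j}-\varrho_p^j\hat p^{\otimes j}\big)\otimes\hat X^{\otimes(q-j|P|)}.$$

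This tensor is orthogonal to every $\hat p^{\otimes q}$. Moreover,

$$\|\Theta_q\|^2=\langle\Theta_q,\hat X^{\otimes q}\rangle=\prod_p(1-\varrho_p^{2j})\in[\tfrac12,1].$$

Thus $\hat X^{\otimes q}$ is at distance at least ½ from the span of the $\hat p^{\otimes q}$. Write $\phi(X)=\sum_q\alpha_qH_q(\hat X)$. By the Hermite covariance formula, the squared distance in the lemma is at least $\frac14\sum_{q\ge4M^6}\alpha_q^2$.

To bound this tail, put $k=\lceil\log M\rceil$, $\lambda=\lambda_k$, $\sigma=\|X\|\geq1$, and

$$\Phi=\exp\Big(\frac{k^2X}{\sigma^2}-\frac{k^4}{2\sigma^2}-i\lambda X\Big).$$

Then $\|\Phi\|^2\le e^{k^4}$. Shifting $X$ by $k^2$ and using (A) gives

$$\mathbb E[\phi(X)\Phi]=\mathbb E[\phi(k^2+X)e^{-i\lambda(k^2+X)}]=a/2+o(1).$$

The function $\Phi$ is a multiple of $e^{\mu\hat X}$, with $\mu=k^2/\sigma-i\lambda\sigma$. Its Hermite coefficients are proportional to $\mu^q/\sqrt{q!}$. Their normalized squared moduli form a Poisson distribution with mean $|\mu|^2\ge\lambda^2\ge8M^6$. By Chebyshev's inequality, the degrees below $4M^6$ have mass at most $4/\lambda^2$. Cauchy–Schwarz gives

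$$|a|/2-o(1)\le e^{k^4/2}\Big[\Big(\sum_{q\ge4M^6}\alpha_q^2\Big)^{1/2}+\frac{2\|\phi\|_\infty}\lambda\Big].$$

Since $e^{k^4/2}/\lambda\to0$, the tail is at least $ce^{-k^4}$. ∎

In the next subsection, $\Psi$ denotes the normalized component of $\phi(X)$ orthogonal to all $\phi(p)$, $p\in P$. We take $\xi=z(x)$ and $\epsilon=\beta\,\mathbb E[\Psi\phi(X)]$. For $\beta=T/M$, Lemma E.1 gives $\beta\log_2(2/\epsilon)\to0$.

### E.3 PARTS (i) AND (iv)

*Different depths.* Let $L<M$, $u=u^M(x)$, $u'=u^L(x)$ and $\beta=T/M$. Both orbits pass through

$$X=u_\beta=u'_\beta=z(x)+\beta\mathcal W\phi(z(x)).$$

Let $P$ consist of $u_{\ell\beta}$ for $0\le\ell<M$, $\ell\ne1$, and of $u'_{\ell T/L}$ for $0\le\ell<L$. All these times differ from $\beta$ by at least $T/M^2$. Applying Lemma B.1 to each orbit verifies the hypothesis of Lemma E.1.

Let $G$ be the span of $u'$, and put $\zeta=\mathcal W\Psi$. Then $\zeta\perp G$. The function $\langle\zeta,u_s\rangle$ vanishes on $[0,\beta]$, rises linearly on $[\beta,2\beta]$, and equals $\epsilon$ afterwards. For large $M$, Proposition D.1 gives $\operatorname{dist}(u_T,G)\ge\delta$. Lemma B.2 and (4) prove the first assertion of (i). The second follows from the triangle inequality.

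*The round trip.* Take $M=L$ and fix $x'\ne\pm x$. Let $u$ be the backward orbit starting at $X=u_T^L(x)$. Let $P$ contain the grid points at times less than $T$ of the forward and backward orbits for both inputs, except the point $u_0=X$.

The points belonging to $x$ are at distance at least $c\beta$ from $\mathbb RX$, because both of its orbits contain $X$. The points belonging to $x'$ are at distance at least $\sqrt{1-\langle x,x'\rangle^2}$, by projection onto $Z$. Hence Lemma E.1 applies for large $L$.

Let $G$ be spanned by $Z$, the forward orbit of $x$, and both orbits of $x'$. Then $(G,\xi)$ is admissible and $\zeta=-\mathcal W\Psi$ is orthogonal to $G$. The function $\langle\zeta,u_s\rangle$ rises from 0 to $\epsilon$ on $[0,\beta]$ and is then constant. Proposition D.1 gives $\operatorname{dist}(u_T,G)\ge\delta$ for large $L$.

The space $G$ contains both $z(x)$ and the round-trip endpoint for $x'$. Theorem A.1 and Lemma B.2 therefore give the two lower bounds in (iv). In the other order, the depth limit is $v^\top\phi(Ux)$. Its wide limit is Gaussian with the continuous kernel $\mathbb E\phi(z(x))\phi(z(x'))$. ∎

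### E.4 ARBITRARY SOLVERS: PART (ii)

Suppose that for every $t\in(0,T]$ there are solvers with arbitrarily small error $\limsup_n\mathbb E|A(x)-h(x,t)|_n$. By rotational invariance, this error does not depend on $x$.

Two solvers with errors $\eta,\eta'$ have Gaussian limits at distance at most $\eta+\eta'$, by Theorem A.1. As the error tends to zero, these limits converge in $H$, uniformly in $x$, to some $u_t(x)$. In particular, $x\mapsto u_T(x)$ is continuous. Set $u_0(x)=z(x)$.

The event $\|W\|_{op}\le3$, $|Ux|_n\le2$ has probability tending to one. On it, $h(x,\cdot)$ is $C$-Lipschitz in $|\cdot|_n$. It follows that $u_t(x)$ is $C$-Lipschitz in $t$. On the same event, for every integer $m\geq1$,

$$\Big|h(x,t)-Ux-\frac tmW\sum_{i<m}\phi(h(x,it/m))\Big|_n\le C\omega(C/m).$$

Replace these $m+1$ states by solvers with error at most $\eta$. By Markov's inequality, for large $n$ all replacements are within $4(m+1)\eta$ with probability at least ½. The resulting expression is a program, so its norm converges in probability to a constant. That constant is at most $C\omega(C/m)+C\omega(Cm\eta)+Cm\eta$. Letting $\eta\to0$ and then $m\to\infty$ gives

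$$u_t(x)=z(x)+\int_0^t\mathcal W\phi(u_s(x))\,ds.$$

Thus $u(x)$ is a forward orbit of mesh zero for every $x$. Inequality (8) now contradicts the continuity of $x\mapsto u_T(x)$. Hence, for some $t$, the infimum of the error over all solvers is positive. ∎

## F PROOFS OF THEOREMS 4.4 AND 4.5

By (4) and rotational invariance, depth stability means that the continuous maps $x\mapsto\phi(u_T^L(x))\in L^2$ are uniformly Cauchy. It therefore implies that $\Sigma^L$ converges uniformly to a continuous kernel.

If (2) fails, Section E.1 shows that $\Sigma^*$ contains white noise, so $\phi$ is not depth-stable. Applied to (3), this also proves the negative assertion of Theorem 4.5.

For the positive assertions, put $u=u^L(x)$, $u'=u^M(x)$, and

$$D(t)=\sup_{s\le t}\|u_s-u_s'\|,\qquad J_t=\int_0^t(\phi(u_s)-\phi(u'_s))\,ds.$$

Then

$$D(t)\le C\omega(C/\min(L,M))+\sup_{s\le t}\|J_s\|. \tag{9}$$

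### F.1 PERIODIC ACTIVATIONS

The variable $z(x)$ is independent of $u-z(x)$ and $u'-z(x)$, and its density modulo $2\pi$ is bounded. Parseval's identity gives

$$\|J_t\|^2\le C\sum_{m\ge1}|c_m|^2\Big\|\int_0^t(e^{imu_s}-e^{imu'_s})\,ds\Big\|^2.$$

Split the $m$-th integral at $t_m=\sup\{s\le t:D(s)\le1/m\}$. On $[t_m,t]$, Lemma B.1 bounds the squared norm of each of its two terms by $C(t-t_m)/m$.

For $s,r\le t_m$, the inner product of the integrands at $s$ and $r$ is a mixed second difference of $p\mapsto e^{-m^2\|p\|^2/2}$ on $H$. The increments have norms at most $D(s)$ and $D(r)$. The Hessian has norm at most $Cm^2e^{-m^2\|p\|^2/4}$, and $\|p\|\ge c|s-r|-2/m$ on the relevant parallelogram. The inner product is therefore bounded in modulus by

$$Cm^2D(s)D(r)e^{-cm^2(s-r)^2}.$$

Its double integral is at most $Cm\int_0^{t_m}D(s)^2\,ds$.

The two parts together are bounded by $C\int_0^t mD^2/(1+m^2D^2)\,ds$. Summing over $m$ gives

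$$\|J_t\|^2\le C\int_0^tD(s)^2\Lambda(D(s))\,ds.$$

The function $\Omega(\Delta)=\Delta\Lambda(\sqrt\Delta)$ is nondecreasing, and (2) says that $\int_0^1d\Delta/\Omega(\Delta)=\infty$. By (9) and the Bihari–Osgood lemma, $D(T)\to0$ as $L,M\to\infty$. Equation (4) completes the proof of Theorem 4.4. ∎

### F.2 BOUNDED ½-HÖLDER ACTIVATIONS

Fix $r<s$, and write $\tau=s-r$, $D=D(s)$, and

$$R=\mathbb E\big[(\phi(u_s)-\phi(u'_s))(\phi(u_r)-\phi(u'_r))\big].$$

Cauchy–Schwarz and the Hölder condition give $|R|\le CD$. We claim that $|R|\le CD^2/\tau$ as well. This is immediate if $\tau\le C_2D$, so suppose $\tau>C_2D$ with $C_2$ a large constant.

Keeping the orbits fixed, we may replace $\phi$ in $R$ by a mollification, which preserves its Hölder constant. Put $\Delta_s=u'_s-u_s$ and $\Delta_r=u'_r-u_r$. For $\alpha,\gamma\in[0,1]$, let $X=u_s+\alpha\Delta_s$ and $X'=u_r+\gamma\Delta_r$. With $\Phi(y,y')=(\phi(y)-\phi(y'))^2$,

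$$R=-\tfrac12\int_0^1\!\!\int_0^1\mathbb E\big[\partial_1\partial_2\Phi(X,X')\,\Delta_s\Delta_r\big]\,d\alpha\,d\gamma.$$

By Lemma B.1 and the choice of $C_2$, the Gram matrix of $(X,X')$ has smallest eigenvalue at least $c\tau^2$. The dual basis in their span therefore has norms at most $C/\tau$.

Integrate by parts once along each dual vector. The expectation becomes $\mathbb E[\Phi(X,X')\Pi]$, where $\Pi$ is a Gaussian polynomial of degree at most four. It is linear in each dual vector and in each of $\Delta_s,\Delta_r$, so $\|\Pi\|\le CD^2/\tau^2$. The Hölder condition gives $\|\Phi(X,X')\|\le C\|X-X'\|\le C\tau$. This proves the claim.

Integrating $|R|\le C\min(D,D^2/\tau)$ over $r<s\le t$ yields

$$\|J_t\|^2\le C\int_0^tD(s)^2\log\big(e+1/D(s)\big)\,ds.$$

The function $\Omega(\Delta)=\Delta\log(e+\Delta^{-1/2})$ satisfies the hypotheses of the Bihari–Osgood lemma. Hence (9) gives $D(T)\to0$, and (4) completes the proof of Theorem 4.5. ∎
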